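# Polynomial-time rates and matching statistical query bounds for semi-functional linear regression with high-leverage outliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Outlying curves can bias the slope of a semi-functional linear model while being hard to tell from regular ones. We quantify this difficulty. An adversary replaces a fraction $n^{-\kappa}$ of the sample, $0<\kappa<1/2$, and splines of dimension $p$ approximate the slope in prediction norm at rate $p^{-\alpha}$, $\alpha>1$. The errors are independent of the covariates and have a bounded density, but need no moments. The nonparametric component is a Hölder nuisance function. We construct a polynomial-time estimator of the slope and give its rate, up to logarithms, for elliptical curves, which may be heavy-tailed, and for sub-Gaussian curves. The estimator does not know $\alpha$ or $\kappa$, although the sub-Gaussian result needs an upper bound on $\alpha/\kappa$. For every $\alpha>1$, both rates are polynomially slower than the minimax rate on an interval of values of $\kappa$. Whenever this happens, we prove that the exponent cannot be improved by statistical query algorithms with polynomially many queries, and we prove the corresponding bound for low-degree tests. These lower bounds concern the two classes of procedures just named, not all polynomial-time algorithms.

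**Keywords:** $B$-splines; Functional data analysis; Leverage points; Robust estimation; Statistical–computational gaps

**AMS Subject Classification:** 62G35; 62R10; 68Q17

## 1 Introduction

The semi-functional linear model relates a response $y$ to a curve $X$ and a real covariate $z$ through
$$y=\langle X,\beta_0\rangle+\eta_0(z)+\sigma_0e.\tag{1}$$
For uncontaminated samples, optimal prediction rates were studied by Guo *et al.* (2021). Boente *et al.* (2020) stressed that atypical curves are both damaging and difficult to identify. They proposed to combine $B$-splines with the $MM$-estimators of Yohai (1987). Kalogridis and Van Aelst (2023) studied penalized robust estimators in the functional linear model. The rates in these two papers are derived under the model, so they do not say how much accuracy is lost when high-leverage outliers are present.

That question has a statistical part and a computational part. In linear regression with a fraction $\varepsilon$ of outliers, regression depth (Rousseeuw and Hubert, 1999) has the optimal bias, of order $\varepsilon$ (Gao, 2020). No polynomial-time algorithm is known to compute it when the dimension $p$ grows, and with functional covariates $p$ must grow. We therefore ask for the best rate attainable in polynomial time.

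The closest results are finite-dimensional. For Gaussian designs with unknown covariance, Diakonikolas *et al.* (2019) obtained an error close to $\varepsilon$ from about $p^2/\varepsilon^2$ observations. They also gave a statistical query lower bound of order $\sqrt\varepsilon$ for sample sizes well below $p^2$, a range studied further by Adil *et al.* (2026). For sub-Gaussian designs, an error $\varepsilon^{1-O(1/m)}$ is attainable from a number of observations polynomial in $p^m$ and $1/\varepsilon$ (Bakshi and Prasad, 2021; Diakonikolas *et al.*, 2025a). Diakonikolas *et al.* (2022) gave evidence that a trade-off of this type is necessary for mean estimation. Diakonikolas *et al.* (2025b) proved low-degree lower bounds for mean and covariance estimation, together with certificates that correspond to an error of about $\varepsilon^{3/4}(1+p^2/n)^{1/8}$. In model (1) the relevant dimensions satisfy $p^2\ll n$, and these results do not determine the convergence rate.

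We obtain upper and lower bounds for the slope with the same exponent. Let $\varepsilon=n^{-\kappa}$, $0<\kappa<1/2$, and let $\alpha>1$ be the order of spline approximation in prediction norm. Up to logarithms, and under the conditions of Section 3, the minimax rate is $n^{-\alpha/(2\alpha+1)}+\varepsilon$. For elliptical curves, our estimator has the rate
$$n^{-\alpha/(2\alpha+1)}+\varepsilon+\left(\varepsilon^6/n\right)^{\alpha/(8\alpha+2)}.$$
For every $\alpha$, the third term dominates on an interval of values of $\kappa$. On that interval, efficient statistical query algorithms cannot improve its exponent, even with Gaussian curves and errors.

For sub-Gaussian curves the exponent is piecewise linear in $\kappa$, with infinitely many pieces. It is never larger than the elliptical one and is sometimes smaller. Thus heavy-tailed elliptical curves can be easier than light-tailed curves of unknown shape. Both exponents exceed $\kappa/2$. We also show that bisquare spline $MM$-estimators with $o(n^{1-2\kappa})$ equispaced knots cannot exceed $\kappa/2$.

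Section 2 describes the estimator and Section 3 states the results. Section 4 contains some final comments, and the proofs are in the Appendix.

## 2 Model and estimators

In (1), $X$ takes values in $L^2[0,1]$, $z\in[0,1]$, and $e$ is independent of $(X,z)$. Let $\Gamma$ be the covariance operator of $X$. We measure errors in the prediction norm, $\|b\|_\Gamma^2=\operatorname{Var}\langle X,b\rangle$.

A sample of $n$ independent triplets is drawn from (1). An adversary, who knows the model and the sample, then replaces at most $n\varepsilon$ triplets by arbitrary ones. Throughout,
$$\varepsilon=n^{-\kappa},\qquad 0<\kappa<1/2.$$
Any random numbers used by the estimator are drawn afterwards.

Fix a spline order $\ell$. For $p\in\mathcal P=\{2^j+\ell-1:j\ge0\}$, let $\mathcal M_p$ be the space of splines of order $\ell$ on $2^j$ equal subintervals, with $B$-spline basis $B_1,\dots,B_p$. These spaces are nested. We write $|\cdot|$ for the Euclidean and Frobenius norms, and $\|\cdot\|$ for the operator norm of a matrix.

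### 2.1 Removing the nonparametric component

We eliminate $\eta_0$ by differencing, as in Yatchew (1997). Divide $[0,1]$ into $n$ equal cells, and let $I$ be the set of cells containing exactly two observed values of $z$. For $i\in I$, let $Y_i$ and $D_i$ be the differences of the two responses and of the two curves, taken in the order of the sample.

### 2.2 Leverage weights

Fix $p\in\mathcal P$ with $p\le\sqrt n$, and a power of two $k\le n$. Put
$$x_i=(\langle D_i,B_1\rangle,\dots,\langle D_i,B_p\rangle)^\top,\qquad \mathcal W_k=\Big\{w\in[0,1]^I:\sum_{i\in I}(1-w_i)\le k\Big\}.$$
Pairs with $x_i=0$ are left out of this step.

Assign each cell independently to a set $J_0$ with probability $p\log n/n$, to a set $J_1$ with the same probability, and otherwise to neither. Let $\Sigma_0$ be the average of $x_ix_i^\top$ over $I\cap J_0$. We compute two vectors of weights, neither of which uses the responses.

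**Angular weights.** For a positive definite $\Sigma$, define
$$x_i(\Sigma)=\frac{\sqrt p\,x_i}{(x_i^\top\Sigma^{-1}x_i)^{1/2}},\qquad Z_i(\Sigma)=\Sigma^{-1/2}x_i(\Sigma)x_i(\Sigma)^\top\Sigma^{-1/2}-\mathbf I.$$
Let $\Sigma_1$ be the average of $x_i(\Sigma_0)x_i(\Sigma_0)^\top$ over $I\cap J_1$. For $j=1,\dots,\lceil\log_2n\rceil$, compute
$$w^{(j)}\in\operatorname*{argmin}_{w\in\mathcal W_k}\ \max_{|A|=1}\sum_{i\in I}w_i\langle Z_i(\Sigma_j),A\rangle^2,\qquad \Sigma_{j+1}=\frac{\sum_{i\in I}w_i^{(j)}x_i(\Sigma_j)x_i(\Sigma_j)^\top}{\sum_{i\in I}w_i^{(j)}}.\tag{2}$$
The angular weights are $\widehat w_i=w_i^{(j)}(x_i^\top\Sigma_j^{-1}x_i)^{-1/2}$ at the last $j$.

This combines the iteration of Tyler (1987) with the fourth-moment filtering of Diakonikolas *et al.* (2016). Novikov (2025) also filters normalized observations, in order to estimate elliptical scatter matrices.

**Moment weights.** Fix an integer $M\ge2$. A *pseudo-expectation* is a linear functional $\widetilde{\mathbb E}$ on the polynomials of degree at most $6M$ in the variables $(u_i)_{i\in I}$ such that
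$$\widetilde{\mathbb E}1=1,\qquad \widetilde{\mathbb E}\,(u_i^2-u_i)f=0,\qquad \widetilde{\mathbb E}f^2\ge0,\qquad \widetilde{\mathbb E}\Big(k-\sum_iu_i\Big)f^2\ge0$$
for all polynomials $f$ of admissible degree. Evaluation at the indicator of a set of at most $k$ pairs is an example. The moment weights are
$$\widehat w\in\operatorname*{argmin}_{w\in\mathcal W_k}\Phi(w),\qquad \Phi(w)=\max_{\widetilde{\mathbb E}}\ \widetilde{\mathbb E}\Big|\sum_{i\in I}w_iu_i\Sigma_0^{-1/2}x_i\Big|^2.\tag{3}$$
Relaxations of this kind were brought to robust estimation by Hopkins and Li (2018) and Kothari *et al.* (2018).

Each vector of weights gives a candidate
$$\widehat b\in\operatorname*{argmin}_{b\in\mathcal M_p}\sum_{i\in I}\widehat w_i\,|Y_i-\langle D_i,b\rangle|.\tag{4}$$
A candidate is set to zero if one of the steps is undefined.

### 2.3 Selecting the basis size and the weights

Let $\mathcal C$ contain the candidates for all $p$, all $k$ and both types of weights. Define
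$$T_n(b,b')=\frac1n\sum_{i\in I}\operatorname{sgn}(Y_i-\langle D_i,b\rangle)\operatorname{sgn}\langle D_i,b'-b\rangle.$$
Let $\operatorname{pen}(b)=\sqrt{p/n}\,\log n$, where $p$ is the smallest dimension with $b\in\mathcal M_p$. Our estimator is
$$\widehat\beta\in\operatorname*{argmin}_{b\in\mathcal C}\Big\{\max_{b'\in\mathcal C}\big[T_n(b,b')-\operatorname{pen}(b')\big]+\operatorname{pen}(b)\Big\}.\tag{5}$$
The statistic $T_n$ is that of regression depth. The penalized comparison has the form used by Baraud *et al.* (2017).

There are $O(\log^2n)$ candidates. Problem (2) minimizes a largest eigenvalue, (3) minimizes a convex function evaluated by a semidefinite program, and (4) is a linear program. Given the spline scores of the curves, the running time is therefore $n^{O(M)}$. As is customary, we ignore rounding errors. An additive error of one in the minimizations (2) and (3) would not affect the proofs.

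## 3 Convergence results

Fix $\alpha>1$ and a constant $K$. We assume the following.

**C1.** The error has a density bounded by $K$, and $\mathbb P(|e|\le1)\ge1/2$.

**C2.** The density of $z$ lies between $1/K$ and $K$, and $|\eta_0(z)-\eta_0(z')|\le K\sigma_0|z-z'|^{1/2}$.

**C3.** $\mathbb E\langle X,X\rangle<\infty$ and $\Gamma$ is injective. For each $p\in\mathcal P$ there is $\beta_p\in\mathcal M_p$ with $\|\beta_0-\beta_p\|_\Gamma\le K\sigma_0p^{-\alpha}$.

The curves satisfy one of two conditions.

**EL** (elliptical curves). $X=\mu(z)+SW$, where $W$ is a centered Gaussian process with covariance $\Gamma_W$, independent of $(S,z)$. The variable $S$ is positive, with $\mathbb E(S^2+S^{-2}\mid z)\le K$. For all $b$,
$$|\langle\mu(z)-\mu(z'),b\rangle|\le K|z-z'|\,\|b\|_{\Gamma_W}.$$

**SG** (sub-Gaussian curves). Whenever $\|b\|_\Gamma=1$, almost surely,
$$\operatorname{Var}(\langle X,b\rangle\mid z)\ge1/K,\qquad \mathbb E\big[\exp\{\langle X-\mathbb EX,b\rangle^2/K\}\mid z\big]\le2.$$

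To describe the rates, put
$$f_m=\kappa\Big(1-\frac1{2m}\Big),\qquad g_m=\frac{\alpha}{4\alpha+1}\Big(4\kappa+\frac{1-2\kappa}{m}\Big),\qquad m_*=\Big\lceil\frac\alpha\kappa+\frac12\Big\rceil\ge3,$$
and
$$r_0=\min\Big\{\frac{\alpha}{2\alpha+1},\kappa\Big\},\qquad r_{\rm el}=\min\{r_0,g_2\},\qquad r_{\rm sg}=\min\big\{r_0,\max(f_{m_*-1},g_{m_*})\big\}.$$

"With high probability" means with probability tending to one, uniformly over the models and adversaries considered. Constants $c,C>0$ may depend on $K,\alpha,\kappa,M$ and $\ell$. In the lower bounds, $K$ must exceed an absolute constant.

The first result is the benchmark when computing time is unrestricted.

**Proposition 3.1.** *Consider the models satisfying C1 to C3 and EL, or those satisfying C1 to C3 and SG. Some estimator has error at most $C\sigma_0n^{-r_0}\log n$ with high probability. For large $n$, every estimator has error at least $c\sigma_0n^{-r_0}$ with probability at least $1/4$, for some model and adversary.*

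**Theorem 3.1.** *Assume C1 to C3. Let $r=r_{\rm el}$ if EL holds, or $r=r_{\rm sg}$ if SG holds and $M\ge m_*$. Then, with high probability, the estimator (5) satisfies*
$$\|\widehat\beta-\beta_0\|_\Gamma\le\sigma_0\,n^{-r}(\log n)^C.$$

### 3.1 Computational lower bounds

A *statistical query algorithm* with sample size $n$ learns about the law $Q$ of one observation by adaptively submitting measurable functions $f$ with values in $[0,1]$. If $q=\mathbb E_Qf$, it receives some number within
$$\max\{1/n,\sqrt{q(1-q)/n}\}$$
of $q$ (Feldman *et al.*, 2017).

A statistic has *order $s$* if it is a sum of square integrable functions, each depending on at most $s$ observations. This covers polynomials of degree $s$ and $U$-statistics of order $s$ with arbitrary kernels (see Brennan *et al.*, 2021).

**Theorem 3.2.** *Consider the models satisfying C1 to C3 and EL, with $r=r_{\rm el}$, or those satisfying C1 to C3 and SG, with $r=r_{\rm sg}$. Assume that $r<r_0$, and fix $r'>r$.*

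*There is $\delta>0$ such that, for large $n$, the class contains a model $P_0$ with zero slope and finitely many models $P_v$ with slopes $\beta_v$. All of them have $\eta_0=0$ and Gaussian errors with $\sigma_0\le1$, and $n^{r'}\min_v\|\beta_v\|_\Gamma\to\infty$. Moreover, there are laws $Q_v$, within total variation distance $\varepsilon/2$ of $P_v$, with the following properties.*

*a) For any randomized statistical query algorithm making at most $\exp(n^\delta)$ queries, there are an index $v$ and admissible answers for $Q_v$ such that its output $\widetilde\beta$ satisfies $\|\widetilde\beta-\beta_v\|_\Gamma>n^{-r'}$ with probability $1-o(1)$.*

*b) Let $\overline Q$ be the average of the laws $Q_v^n$. Uniformly over the statistics $T$ of order at most $n^\delta$ under $P_0^n$,*
$$\big|\mathbb E_{\overline Q}T-\mathbb E_{P_0^n}T\big|\le o(1)\,\big(\operatorname{Var}_{P_0^n}T\big)^{1/2}.$$

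*In the elliptical case, the curves are Gaussian under all the models.*

By maximal coupling, the adversary can turn a sample from $P_v$ into one from $Q_v$ with high probability. An estimator with error $n^{-r'}$ would therefore distinguish $P_0^n$ from $\overline Q$. Part b) shows that no statistic of order $n^\delta$ separates these laws in mean and variance.

**Remark 3.1.** Direct calculation shows that $r_{\rm el}<r_0$ exactly when
$$\frac{\alpha}{2\alpha+2}<\kappa<\frac{6\alpha+1}{12\alpha+6},$$
and this interval is never empty. With unrestricted computing time, the exponent for uncontaminated data survives $n^{(\alpha+1)/(2\alpha+1)}$ outliers. For elliptical curves, the threshold given by Theorems 3.1 and 3.2 is $n^{(\alpha+5/6)/(2\alpha+1)}$.

For sub-Gaussian curves, note that
$$f_m-g_m=\frac{\kappa-(\alpha+\kappa/2)/m}{4\alpha+1}.\tag{6}$$
Thus $m_*$ is the first $m$ with $g_m\le f_m$. It follows that $r_{\rm sg}\le r_{\rm el}$ and $r_{\rm sg}<\kappa$. In particular, $r_{\rm sg}<r_0$ for all $\kappa\le\alpha/(2\alpha+1)$.

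### 3.2 Comparison with $MM$-estimators

In fixed dimension, $M$-estimators with a bounded loss have maximum bias of order $\sqrt\varepsilon$ (Yohai and Zamar, 1997). The same obstruction occurs here.

**Proposition 3.2.** *Let $\widehat\beta_{MM}$ be the estimator of Boente et al. (2020), with bisquare losses, a scale calibrated at the normal law and equispaced knots. The basis sizes may be chosen from the data, subject to a deterministic bound that is $o(n^{1-2\kappa})$. In a model with Gaussian curves and errors, some adversary forces $\|\widehat\beta_{MM}-\beta_0\|_\Gamma\ge c\,n^{-\kappa/2}$ with probability tending to one.*

When $\kappa<2/5$, this covers the range of basis sizes recommended in that paper. For example, take $\alpha=2$ and $\kappa=0.38$. Then $r_0=0.38$, $r_{\rm el}\approx0.364$ and $r_{\rm sg}\approx0.347$, while the $MM$ exponent is at most $0.19$.

### 3.3 Comments on the assumptions and the exponents

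Condition C1 requires neither symmetry nor unimodality. If $\ell\ge2$ and $\beta_0$ has a Lipschitz derivative, the approximation in C3 holds with $\alpha=2$ for some $K$. No eigenvalue decay or spacing is assumed.

Gaussian scale mixtures are the standard elliptical model for functional data (Boente *et al.*, 2014). Condition EL includes Student processes with more than two degrees of freedom, so the regular curves may themselves have high leverage. Condition SG requires no smoothness of the law of $X$ given $z$.

The exponents have a simple heuristic reading. Outliers with leverage $t$ in an unknown direction cause a bias $\varepsilon t$. Their effect on second moments is confounded with the unknown covariance. They change the moment of order $2m$ by $\varepsilon t^{2m}$, which efficient methods detect only above $(p^m/n)^{1/2}$. For elliptical curves the fourth moments of the standardized directions are known, so $m=2$ suffices. For sub-Gaussian curves the change must also exceed a constant, and the best $m$ depends on $\kappa$. Balancing $\varepsilon t$ against $p^{-\alpha}$ gives the rates.

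## 4 Conclusion

For elliptical and sub-Gaussian curves, suitable leverage weights make a convex regression criterion attain the exponents $r_{\rm el}$ and $r_{\rm sg}$, with no preliminary residual scale. Each exponent is either minimax or matched by the lower bounds of Theorem 3.2.

Those lower bounds are the usual form of evidence for computational hardness, but they do not exclude every polynomial-time algorithm. Our estimator works on the sample and is not itself formulated through statistical queries. We have treated $\eta_0$ as a nuisance and have not optimized logarithmic factors. The program (3) is of polynomial size, but too large for routine use.

## A Appendix

### A.1 Preliminary results

Until the end of Section A.4 we take $\sigma_0=1$, by scale equivariance. The letter $L$ denotes a factor $C(\log n)^C$ that may change from line to line.

Let $G$ be the set of cells containing exactly two points of the uncontaminated sample, and let $N=|G|$. By C2, each cell belongs to $G$ with probability at least $c$. Moving one point changes $N$ by at most two, so $N\ge cn$ with high probability.

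We condition on the cells of all the uncontaminated points. The pairs in $G$ are then independent, each $D_i$ is symmetric, and
$$Y_i=\langle D_i,\beta_0\rangle+\zeta_i+\widetilde e_i,\qquad|\zeta_i|\le Kn^{-1/2}.$$
Here $\widetilde e_i$ is the difference of two errors and is independent of $(D_i,\zeta_i)$.

The adversary alters at most $2n\varepsilon$ cells. Hence the observed pairs consist of a subset $G'\subset G$ and a set $O$ of arbitrary pairs, with $|G\setminus G'|\le2n\varepsilon$ and $|O|\le2n\varepsilon$. We give the pairs in $O$ labels outside $G$.

Under EL, given the two values of $(z,S)$, the curve $D_i$ is Gaussian with covariance $S_i^2\Gamma_W$, where $S_i^2=S^2+S'^2$. By the Cameron–Martin formula, its Kullback–Leibler divergence from the centered version is at most $K^2/(2n^2S_i^2)$. The expected sum of these divergences is $O(1/n)$. By Pinsker's inequality and coupling, we may therefore assume that
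$$D_i=S_iW_i,\qquad\mathbb E(S_i^2+S_i^{-2})\le C,$$
where $W_i$ is a copy of $W$ independent of $(S_i,\zeta_i,\widetilde e_i)$. Condition EL also makes $\|\cdot\|_\Gamma$ and $\|\cdot\|_{\Gamma_W}$ equivalent.

Under SG, $\langle D_i,b\rangle$ has sub-Gaussian norm at most $C\|b\|_\Gamma$ and variance at least $c\|b\|_\Gamma^2$. Using Markov's inequality under EL and the Paley–Zygmund inequality under SG, we get in both cases
$$\mathbb E\langle D_i,b\rangle^2\le C\|b\|_\Gamma^2,\qquad\mathbb P\big(|\langle D_i,b\rangle|\ge c\|b\|_\Gamma\big)\ge c.\tag{A.1}$$

The function $F(s)=\mathbb E\operatorname{sgn}(s+\widetilde e_i)$ is odd, non-decreasing and $2K$-Lipschitz. For $0<s\le1$, split $[-1,1]$ into at most $3/s$ intervals of length at most $s$. By C1 and Cauchy–Schwarz, two errors fall in the same interval with probability at least $s/12$. Thus
$$F(s)=\mathbb P(|\widetilde e_i|\le s)\ge\min(s,1)/12,\qquad s\ge0.\tag{A.2}$$

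**Lemma A.1.** *With high probability, the following holds simultaneously for all $\mathcal C\subset\bigcup_{p\le\sqrt n}\mathcal M_p$ and all $b_*\in\mathcal C$. The rule (5) satisfies*
$$\min\{1,\|\widehat\beta-b_*\|_\Gamma\}\le C\{\|b_*-\beta_0\|_\Gamma+\operatorname{pen}(b_*)+\varepsilon\}.$$

*Proof.* Define
$$T(b,b')=\frac1n\sum_{i\in G}\mathbb E\big[F(\langle D_i,\beta_0-b\rangle+\zeta_i)\operatorname{sgn}\langle D_i,b'-b\rangle\big].$$
As $b,b'$ range over $\mathcal M_p$, the uncontaminated summands of $T_n$ take at most $(Cn)^{2p}$ sign patterns. Symmetrization, the bounded differences inequality and a union bound over $p$ give, with high probability,
$$|T_n(b,b')-T(b,b')|\le\operatorname{pen}(b)+\operatorname{pen}(b')+4\varepsilon\quad\text{for all }b,b'.$$

Put $a=\|b_*-\beta_0\|_\Gamma+n^{-1/2}$. The Lipschitz property of $F$, (A.1) and (A.2) give, for all $b$,
$$T(b_*,b)\le Ca,\qquad T(b,b_*)\ge c\min\{1,\|b-b_*\|_\Gamma\}-Ca.$$
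The criterion in (5) is therefore at most $Ca+2\operatorname{pen}(b_*)+4\varepsilon$ at $b_*$. At $\widehat\beta$ it is at least $T(\widehat\beta,b_*)-2\operatorname{pen}(b_*)-4\varepsilon$. Comparing the two values proves the lemma. ∎

We now fix $p$ and $k$ such that
$$2n\varepsilon\le k<4n\varepsilon,\qquad n^c\le p\le Cn^{1/3},\qquad p\varepsilon\le n^{-c}.\tag{A.3}$$
The probability that $J_0\cup J_1$ contains an altered cell is at most $4\varepsilon p\log n\to0$. We may thus compute $\Sigma_0$ and $\Sigma_1$ from $J_0\cap G$ and $J_1\cap G$. With high probability, both sets have size of order $p\log n$.

The candidates do not depend on the basis of $\mathcal M_p$. We use a basis that is orthonormal for $\Gamma_W$ under EL, and for $\Gamma$ under SG. Put $\omega_i=\sqrt p/|x_i|$ under EL and $\omega_i=1$ under SG.

In both cases the vectors $\bar x_i=\omega_ix_i$, $i\in G$, are independent and symmetric, with bounded sub-Gaussian norm. A union bound over subsets, signs and a net of the sphere shows that, with high probability,
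$$\sup_{|v|=1}\sum_{i\in G}(1-w_i)|\bar x_i^\top v|\le C\sqrt{k(p+k\log n)}\le Ln\big(\varepsilon+\sqrt{p/n}\big)\tag{A.4}$$
for every $w\in[0,1]^G$ with $\sum_G(1-w_i)\le2k$. We call such $w$ *admissible*. Weights on $I$ are extended by zero to $G\setminus G'$, so every element of $\mathcal W_k$ gives admissible weights on $G$.

For non-negative weights $\widehat w$, define
$$\Lambda(\widehat w)=\frac1n\sup_{|v|=1}\Big\{\sum_{i\in G}|\widehat w_i-\omega_i|\,|x_i^\top v|+\sum_{i\in O}\widehat w_i|x_i^\top v|\Big\}.$$

**Lemma A.2.** *Let $\lambda_n\ge0$ be deterministic, and suppose that $\varrho=(\lambda_n+p^{-\alpha}+\sqrt{p/n})\log^2n\le1$. With high probability, every solution of (4) with $\Lambda(\widehat w)\le\lambda_n$ satisfies $\|\widehat b-\beta_0\|_\Gamma\le C\varrho$.*

*Proof.* Let $h$ be the coordinate vector of $b-\beta_p$, and put
$$l_i(h)=|Y_i-\langle D_i,\beta_p\rangle-x_i^\top h|-|Y_i-\langle D_i,\beta_p\rangle|.$$
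Since $|l_i(h)|\le|x_i^\top h|$, we have
$$\sum_I\widehat w_il_i(h)\ge\sum_G\omega_il_i(h)-n\lambda_n|h|.$$

For $i\in G$, let $\delta_i=\langle D_i,\beta_0-\beta_p\rangle+\zeta_i$. By (A.2),
$$\mathbb E[l_i(h)\mid D_i,\zeta_i]=\int_0^{x_i^\top h}F(s-\delta_i)\,ds\ge\frac{\min\{(x_i^\top h)^2,1\}}{24}-2K|\delta_i|\,|x_i^\top h|.$$
By (A.1) and $\mathbb E|x_i|^2\le Cp$, the event $\{\omega_i\ge c,\ |x_i^\top h|\ge c|h|\}$ has probability at least $c$, if $c$ is small enough. Hence, for $|h|\le1$,
$$\mathbb E\,\omega_il_i(h)\ge c|h|^2-C|h|(p^{-\alpha}+n^{-1/2}).$$

The quantity $\omega_il_i(h)$ is a 1-Lipschitz function of $\bar x_i^\top h$ that vanishes at zero. Symmetrization and contraction give
$$\mathbb E\sup_{|h|\le\varrho}\Big|\sum_G\{\omega_il_i(h)-\mathbb E\,\omega_il_i(h)\}\Big|\le C\varrho\sqrt{np}.$$
So this supremum is at most $\varrho\sqrt{np}\log n$ with high probability. For large $n$, the convex function $\sum_I\widehat w_il_i(h)$ is then positive on $|h|=\varrho$. It vanishes at zero, so its minimizers satisfy $|h|<\varrho$. ∎

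### A.2 The angular weights

**Lemma A.3.** *Under EL and (A.3), with high probability, a positive multiple of the angular weights satisfies*
$$\Lambda(\widehat w)\le L\big\{\varepsilon+\sqrt{p/n}+\varepsilon^{3/4}(p^2/n)^{1/8}\big\}.$$

*Proof.* Rescaling a matrix $\Sigma_j$ only rescales the later matrices and the final weights, so we normalize freely.

*Step 1: the uncontaminated directions.* For $i\in G$, $\bar x_i$ is uniform on the sphere of radius $\sqrt p$. Put $Z_i=\bar x_i\bar x_i^\top-\mathbf I$, so that $|Z_i|\le p$.

Let $A$ be symmetric and traceless, with $|A|=1$. Then $\langle Z_i,A\rangle$ has mean zero and variance $\nu=2p/(p+2)$. It has the law of $\mathbb E(g^\top Ag\mid g/|g|)$ for a standard normal vector $g$, so its sub-exponential norm is bounded.

Let $\tau=(\varepsilon+p/\sqrt n)\log^5n$, which tends to zero. We claim that, with high probability, for all such $A$ and all admissible $w$,
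$$\Big|\frac1N\sum_Gw_i\langle Z_i,A\rangle^2-\nu\Big|\le\tau,\qquad\Big|\frac1N\sum_Gw_iZ_i\Big|\le\tau.\tag{A.5}$$

The matrix Bernstein inequality gives $N^{-1}\sum_G\langle Z_i,A\rangle^2\le\nu+o(\tau)$, uniformly in $A$. For the lower bound, let $\theta(a)=\min(a^2,\log^4n)$. Then $\mathbb E\,\theta(\langle Z_i,A\rangle)\ge\nu-1/n$. By contraction, the expected uniform deviation of the average of $\theta(\langle Z_i,A\rangle)$ is at most $Cp\log^2n/\sqrt n$. The weights lower this average by at most $2k\log^4n/N$. So the first bound in (A.5) holds, even with $o(\tau)$ in place of $\tau$.

It follows that $N^{-1}\sum_G(1-w_i)\langle Z_i,A\rangle^2=o(\tau)$. The second bound now follows from Cauchy–Schwarz and $\mathbb E|N^{-1}\sum_GZ_i|\le p/\sqrt N$.

*Step 2: the starting point.* With high probability, half of the pairs in $J_0\cap G$ have $S_i\ge c$, which gives $\Sigma_0\succeq c\mathbf I$. By Markov's inequality, also $\operatorname{tr}\Sigma_0\le p\log n$. Hence
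$$|\Sigma_0^{-1}|\le C\sqrt p,\qquad\operatorname{tr}\Sigma_0^{-1}\ge p/\log n.$$
The pairs in $J_1\cap G$ are independent of $\Sigma_0$. Uniformly over them, with high probability,
$$\bar x_i^\top\Sigma_0^{-1}\bar x_i=\operatorname{tr}\Sigma_0^{-1}+O(\sqrt p\log n)=(1+o(1))\operatorname{tr}\Sigma_0^{-1}.$$
The average of $\bar x_i\bar x_i^\top$ over these pairs is $\mathbf I+o(1)$ in operator norm. The same is then true of a multiple of $\Sigma_1$.

*Step 3: one iteration.* Normalize $\Sigma=\Sigma_j$ so that $\Delta=\Sigma^{-1}-\mathbf I$ is traceless. Suppose that $\|\Delta\|\le1/2$, and let $\delta=|\Delta|\le\sqrt p$. For $i\in G$,
$$x_i(\Sigma)=\sqrt{a_i}\,\bar x_i,\qquad a_i=\{1+\langle Z_i,\Delta\rangle/p\}^{-1}\in[2/3,2].$$
We have $|a_i-1|\le2\delta$ and, by (A.5),
$$\frac1N\sum_G(a_i-1)^2\le C\delta^2/p^2.\tag{A.6}$$

Take $A$ as in Step 1 and put $A'=\Sigma^{-1/2}A\Sigma^{-1/2}$. Then $|A'-A|\le\delta$ and $|\operatorname{tr}A'|\le\delta$. Moreover,
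$$\langle Z_i(\Sigma)-Z_i,A\rangle=(a_i-1)\langle Z_i,A\rangle+a_i\langle Z_i,A'-A\rangle+a_i\operatorname{tr}A'.$$
The root mean square of this expression over $G$ is at most $C\delta$. Thus, for every admissible $w$,
$$\Big|\frac1N\sum_Gw_i\langle Z_i(\Sigma),A\rangle^2-\nu\Big|\le C(\tau+\delta+\delta^2).$$

The indicator of $G'$ is feasible in (2), so the optimal value is at most $N\{\nu+C(\tau+\delta+\delta^2)\}$. Let $w=w^{(j)}$ and subtract the contribution of $G$. This gives
$$\frac1N\sum_Ow_i\langle Z_i(\Sigma),A\rangle^2\le C(\tau+\delta+\delta^2).\tag{A.7}$$
Since each $Z_i(\Sigma)$ is symmetric and traceless, (A.7) holds for all $|A|\le1$.

The matrix $\Sigma_{j+1}$ is proportional to
$$\frac1N\sum_Gw_ia_i(\mathbf I+Z_i)+\frac1N\sum_Ow_i\big\{\Sigma+\Sigma^{1/2}Z_i(\Sigma)\Sigma^{1/2}\big\}=a\mathbf I+R,$$
where $a=N^{-1}(\sum_Gw_ia_i+\sum_Ow_i)\ge1/2$. By (A.5) to (A.7) and Cauchy–Schwarz,
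$$|R|\le\tau+C\delta/p+C\varepsilon\delta+C\sqrt{\varepsilon(\tau+\delta+\delta^2)}.$$
By (A.3) this bound is $o(1)$. Since $\varepsilon=o(\tau)$, it is also at most $2\tau+o(1)\delta$.

Inverting and normalizing, the next matrix $\Delta'$ satisfies $|\Delta'|\le C|R|$. For large $n$ we obtain $\|\Delta'\|\le1/2$ and $|\Delta'|\le C\tau+\delta/2$. By Step 2 and induction, $\delta\le C\tau$ at the last iteration.

*Step 4: the final weights.* Scale them so that $\widehat w_ix_i=w_ix_i(\Sigma)$. For a unit vector $v$, apply (A.7) to $\Sigma^{1/2}vv^\top\Sigma^{1/2}$, whose norm is at most two. This gives $\sum_Ow_i(x_i(\Sigma)^\top v)^4\le Cn\tau$. By Hölder's inequality,
$$\sum_O\widehat w_i|x_i^\top v|\le Cn\,\varepsilon^{3/4}\tau^{1/4}.$$
For $i\in G$ we have $|\widehat w_i-\omega_i|\le\omega_i\{(1-w_i)+|a_i-1|\}$. By (A.4) and (A.6), these pairs contribute at most $L(\varepsilon+\sqrt{p/n})+C\tau/p$ to $\Lambda(\widehat w)$. The lemma follows. ∎

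### A.3 The moment weights

In this section SG and (A.3) hold, and sums are over $G$ unless indicated. We use the following published facts.

**F1** (Diakonikolas *et al.*, 2025a, Theorem 1.6). If $x$ is centered with sub-Gaussian norm at most $s$, then $(Cs^2j)^j|v|^{2j}-\mathbb E(x^\top v)^{2j}$ is a sum of squares of polynomials in $v$, for every integer $j\ge1$. The constant is universal.

**F2** (Hurwitz, 1891). The polynomial $(2m)^{-1}\sum_{j=1}^{2m}a_j^{2m}-\prod_{j=1}^{2m}a_j$ is a sum of squares.

**F3** (de la Peña and Giné, 1999, Theorem 3.1.1). For independent $x_i$, an independent copy $(x_i')$ and integrable matrix-valued kernels,
$$\mathbb E\Big\|\sum_{i\ne j}h_{ij}(x_i,x_j)\Big\|\le C\,\mathbb E\Big\|\sum_{i\ne j}h_{ij}(x_i,x_j')\Big\|.$$

**F4** (Tropp, 2016). Consider symmetric matrices of size $d\ge2$. For fixed $A_i$ and independent random signs $s_i$,
$$\mathbb E\Big\|\sum s_iA_i\Big\|\le C\sqrt{\log d}\,\Big\|\sum A_i^2\Big\|^{1/2}.$$
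For independent positive semidefinite $P_i$,
$$\mathbb E\Big\|\sum P_i\Big\|\le2\Big\|\sum\mathbb EP_i\Big\|+C\log d\ \mathbb E\max_i\|P_i\|.$$

By sub-Gaussianity, the $L^q$ norms of $|x_i|$ and $x_i^\top x_j'$ are at most $C\sqrt{qp}$ and $Cq\sqrt p$, for $q\ge2$. Taking $q$ of order $\log n$, their maxima over $i,j$ are at most $L\sqrt p$, both in any fixed $L^q$ norm and with high probability. The same holds for $x_i^\top x_j$ with $i\ne j$.

Fix $2\le m\le M$, and define
$$\Omega=\mathbf I+\frac1n\sum_i\mathbb E\,(x_ix_i^\top)^{\otimes(m-1)},\qquad P_i=\Omega^{-1/2}(x_ix_i^\top)^{\otimes(m-1)}\Omega^{-1/2},$$
$$\mathbf U=\sum_{i\ne j}(1-\mathbb E_i)(1-\mathbb E_j)\big[(x_i^\top x_j)^2P_i\otimes P_j\big],$$
where $\mathbb E_i$ integrates out $x_i$.

**Lemma A.4.** *If $p^{m-1}\le n$, then $\|\mathbf U\|\le Lnp^m$ with high probability.*

*Proof.* We have $\sum\mathbb EP_i\preceq n\mathbf I$ and $\|P_i\|\le|x_i|^{2m-2}$. So F4 gives $\mathbb E\|\sum P_i\|\le Ln$. By F3 and two symmetrizations,
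$$\mathbb E\|\mathbf U\|\le C\,\mathbb E\Big\|\sum_is_iP_i\otimes R_i\Big\|,\qquad R_i=\sum_{j\ne i}s_j'(x_i^\top x_j')^2P_j'.$$
Apply F4 to the signs $s_i$, noting that
$$\Big\|\sum_iP_i^2\otimes R_i^2\Big\|\le\max_i\|R_i\|^2\,\max_i\|P_i\|\,\Big\|\sum_iP_i\Big\|.$$
Then apply it to the signs $s_j'$ in the block diagonal matrix with blocks $R_i$. We obtain
$$\mathbb E\|\mathbf U\|\le L\,\mathbb E\Big[\max_{i,j}(x_i^\top x_j')^2\Big(\max_i\|P_i\|\,\max_j\|P_j'\|\,\Big\|\sum P_i\Big\|\,\Big\|\sum P_j'\Big\|\Big)^{1/2}\Big].$$
By Cauchy–Schwarz and the independence of the two samples, this is at most $Lp^m\,\mathbb E\|\sum P_i\|\le Lnp^m$. Markov's inequality completes the proof. ∎

The next lemma is the main step for sub-Gaussian curves. Its use of Cauchy–Schwarz followed by decoupling is modeled on Ge and Ma (2015). Here the constraint $\sum u_i\le k$ controls the diagonal terms. Define
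$$t_m=\Big(\frac{\max\{n,\sqrt{np^m}\}}{k}\Big)^{1/(2m)}.$$

**Lemma A.5.** *With high probability, every pseudo-expectation in the variables $(u_i)_{i\in G}$ satisfies*
$$\widetilde{\mathbb E}\Big|\sum_iu_ix_i\Big|^2\le Lk^2\min_{2\le m\le M}t_m^2.$$

*Proof.* Let $m$ be the smallest minimizer. Since $p^2\le n$, we have $t_m^4\le t_2^4=n/k$.

We also have $p^{m-1}\le n$. Otherwise $m\ge3$ and $t_j=p^{1/4}(\sqrt n/k)^{1/(2j)}$ for $j=m-1,m$. As $k\ge\sqrt n$, this would give $t_{m-1}\le t_m$. Hence Lemma A.4 applies.

Put
$$U=\sum u_i,\qquad V=\sum u_ix_i,\qquad a_i=x_i^\top V,\qquad Q=\sum a_i^{2m}.$$
Write $f\preceq g$ if $g-f$ is a sum of squares plus $(k-U)$ times a sum of squares, modulo the relations $u_i^2=u_i$. All the representations below have degree at most $6m$, so $\widetilde{\mathbb E}$ preserves them.

The polynomial $|V|^{2j-2}(|V|^2-s)^2$ is a sum of squares for every real $s$. Hence the sequence $\widetilde{\mathbb E}|V|^{2j}$ is log-convex. If $R^{4m}=\widetilde{\mathbb E}|V|^{4m}$, then $\widetilde{\mathbb E}|V|^{2j}\le R^{2j}$ for $j\le2m$. It suffices to prove that $R\le Lkt_m$.

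Expand $|V|^{4m}=(\sum u_ia_i)^{2m}$ and apply F2 to each term. This gives
$$|V|^{4m}\preceq U^{2m-1}\sum u_ia_i^{2m}\preceq k^{2m-1}Q.\tag{A.8}$$

To bound $\widetilde{\mathbb E}Q$, define the matrix polynomials
$$H_i(v)=(x_i^\top v)^{2m-2}x_ix_i^\top,\qquad\bar H_i(v)=H_i(v)-\mathbb EH_i(v).$$
The expectation is taken for fixed $v$, before substituting $v=V$. By F1,
$$Q\preceq Cn|V|^{2m}+\Big\langle VV^\top,\sum\bar H_i(V)\Big\rangle.$$
The Cauchy–Schwarz inequality for $\widetilde{\mathbb E}$ yields
$$\widetilde{\mathbb E}Q\le CnR^{2m}+R^2\Big(\widetilde{\mathbb E}\Big|\sum\bar H_i(V)\Big|^2\Big)^{1/2}.\tag{A.9}$$

*Off-diagonal terms.* Let $q=\Omega^{1/2}V^{\otimes(m-1)}$. Then $q^\top P_iq=a_i^{2m-2}$, and F1 gives $|q|^2\preceq C|V|^{2m-2}$. Therefore
$$\sum_{i\ne j}\langle\bar H_i(V),\bar H_j(V)\rangle=(q\otimes q)^\top\mathbf U(q\otimes q)\preceq\|\mathbf U\|\,|q|^4\preceq Lnp^m|V|^{4m-4}.$$

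*Diagonal terms.* Apply Lagrange's identity to each entry of $\mathbb EH_i(v)$, and then F1. This gives
$$|\mathbb EH_i(v)|^2\preceq\mathbb E|x_i|^4\ \mathbb E(x_i^\top v)^{4m-4}\preceq Cp^2|v|^{4m-4}.$$
Also $|H_i(V)|^2=|x_i|^4a_i^{4m-4}$.

The coefficient of $u_i$ in $a_i$ is at most $Lp$, and the other coefficients are at most $L\sqrt p$ in absolute value. Hence $\pm a_i\preceq B$ with $B=Lk\sqrt p$. Multiplying these two relations gives $a_i^2\preceq B^2$, and so $a_i^{4m-4}\preceq B^{2m-4}a_i^{2m}$. Consequently
$$\sum_i|\bar H_i(V)|^2\preceq Cnp^2|V|^{4m-4}+Lp^mk^{2m-4}Q.$$

Substituting both bounds in (A.9) and solving for $\widetilde{\mathbb E}Q$, we get
$$\widetilde{\mathbb E}Q\le L\big\{kt_m^{2m}R^{2m}+p^mk^{2m-4}R^4\big\}.$$
Put $t=R/k$. Then (A.8) gives
$$t^{4m}\le L\big\{t_m^{2m}t^{2m}+(p^m/k)\,t^4\big\}.$$
Finally, $p^m/k\le(k/n)t_m^{4m}\le t_m^{4m-4}$. Whichever term dominates, $t\le Lt_m$. ∎

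**Lemma A.6.** *With high probability, for every $2\le m\le M$, the moment weights satisfy*
$$\Lambda(\widehat w)\le L\big\{\sqrt{p/n}+\varepsilon^{1-1/(2m)}(1+p^m/n)^{1/(4m)}\big\}.$$

*Proof.* Bernstein's inequality on a net of the sphere shows that, with high probability, the eigenvalues of $\Sigma_0$ lie in $[c,C]$.

Restrict a pseudo-expectation on $I$ to the variables in $G'$, and set those in $G\setminus G'$ to zero. The result is a pseudo-expectation on $G$, because
$$k-\sum_{G'}u_i=\Big(k-\sum_Iu_i\Big)+\sum_Ou_i^2$$
modulo the relations $u_i^2=u_i$. Lemma A.5 then gives $\Phi(\widehat w)\le\Phi(\mathbb 1_{G'})\le Lk^2t_m^2$.

For a unit vector $v$, split $O$ according to the sign of $x_i^\top v$. Evaluation at the indicator of either part is a pseudo-expectation. Hence
$$\sum_O\widehat w_i|x_i^\top v|\le C\,\Phi(\widehat w)^{1/2}\le Lkt_m.$$
Together with (A.4), this proves the lemma. ∎

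### A.4 Proof of Theorem 3.1

Choose $p\in\mathcal P$ of order $n^{r/\alpha}$, and a power of two $k\in[2n\varepsilon,4n\varepsilon)$. Since $0<r\le r_0$ and $\alpha>1$, condition (A.3) holds and
$$p^{-\alpha}+\sqrt{p/n}+\varepsilon\le Cn^{-r}.$$
If $g_m\ge r$, then
$$\varepsilon^{1-1/(2m)}(p^m/n)^{1/(4m)}\asymp n^{-\{(4\alpha+1)g_m-r\}/(4\alpha)}\le n^{-r}.\tag{A.10}$$

Under EL we have $g_2\ge r$, so Lemma A.3 and (A.10) give $\Lambda(\widehat w)\le Ln^{-r}$.

Under SG, identity (6) shows that one of $m=m_*-1$ and $m=m_*$ satisfies
$$\min(f_m,g_m)=\max(f_{m_*-1},g_{m_*})\ge r.$$
Lemma A.6 and (A.10) again give $\Lambda(\widehat w)\le Ln^{-r}$.

By Lemma A.2, with high probability, some candidate $b_*\in\mathcal M_p$ has $\|b_*-\beta_0\|_\Gamma\le Ln^{-r}$. Its penalty is also at most $Ln^{-r}$, and Lemma A.1 completes the proof. ∎

### A.5 Proof of Theorem 3.2

We use the hidden-direction method of Diakonikolas *et al.* (2017), matching moments conditionally on the response as in Diakonikolas *et al.* (2019). The sharp exponent comes from tracking every Hermite coefficient as a function of the leverage.

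Let $\varphi$ be the standard normal density, $H_j$ the monic Hermite polynomials and $h_j=H_j/\sqrt{j!}$. Write $\|\cdot\|_\varphi$ for the norm of $L^2(\varphi)$. Recall that $\int H_j(\xi)\varphi(\xi-a)\,d\xi=a^j$.

**Lemma A.7.** *Fix $m\ge2$. Let $\lambda=\varepsilon/4$, let $t\ge1$ satisfy $\lambda t^{2m-2}\to0$, and put $\gamma=\lambda t/\log^2n$. For large $n$ there is an even density $\psi\le2\varphi$, with variance in $[1/2,1]$ and Gaussian if $m=2$, with the following property.*

*Let $P$ be the law of $(\xi,y)$ when $\xi\sim\psi$ and $y=\gamma\xi+\sqrt{1-\gamma^2}\,e$, with $e$ standard normal and independent of $\xi$. Then some law within total variation distance $\varepsilon/2$ of $P$ has density*
$$\varphi(\xi)\varphi(y)\Big\{1+\sum_{j\ge2m}c_j(y)h_j(\xi)\Big\},$$
*where, for $|u|\le1$,*
$$\sum_{j\ge2m}\|c_j\|_\varphi^2\,|u|^j\le C\lambda^2(t^2u)^{2m}\exp(t^2|u|).\tag{A.11}$$

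*Proof.* Let $s_1,\dots,s_{2m}$ be the points $\pm1/m,\pm2/m,\dots,\pm1$, and put $\bar s_j=(2m)^{-1}\sum_ls_l^j$. We choose $\psi$ so that
$$(1-\lambda)\int H_j\psi=-\lambda t^j\bar s_j,\qquad1\le j\le2m-1.\tag{A.12}$$
For $m=2$, take the centered normal density with variance $1-\lambda t^2\bar s_2/(1-\lambda)$.

For $m>2$, take $\psi=\varphi+q\mathbb 1_{[-1,1]}$. Here $q$ is the unique polynomial of degree less than $2m$ for which $\int\psi=1$ and (A.12) holds. It is even, and bounded by $C\lambda t^{2m-2}$ on $[-1,1]$.

In both cases, for large $n$, we have $0\le\psi\le2\varphi$ and $\|\psi/\varphi-1\|_\varphi\le C\lambda t^{2m-2}$. By (A.12), the variance lies in $[1/2,1]$.

By Mehler's formula, $P$ has density $\varphi(y)\psi(\xi)K_y(\xi)$, where $K_y=\sum_{l\ge0}\gamma^lh_l(y)h_l$. Since $|h_l(y)|\le(1+|y|)^l$, for $|y|\le\log n$ we have
$$\|K_y-1\|_\varphi\le C\gamma\log n,\qquad\|K_y-1-\gamma y\,h_1\|_\varphi\le C\gamma^2\log^2n.$$
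Put $R_j(y)=\int H_j\,\psi\,(K_y-1)$. Then $|R_j(y)|\le C\gamma\log n$ for $j<2m$. As $\psi$ is even, $|R_0(y)|\le C\gamma^2\log^2n$.

Solve the Vandermonde system
$$\sum_l\delta_l(y)s_l^j=-(1-\lambda)t^{-j}R_j(y),\qquad0\le j\le2m-1.$$
Its solution satisfies
$$|\delta_l(y)|\le C(\gamma^2\log^2n+\gamma\log n/t)=o(\lambda).$$
So the weights $\pi_l(y)=\lambda/(2m)+\delta_l(y)$ are positive. For $|y|\le\log n$, define
$$A_y(\xi)=(1-\lambda)\psi(\xi)K_y(\xi)+\sum_l\pi_l(y)\varphi(\xi-ts_l),$$
and let $A_y=\varphi$ otherwise.

By (A.12) and the choice of $\delta_l$, we have $\int A_y=1$ and $\int H_jA_y=0$ for $1\le j<2m$. The law with density $\varphi(y)A_y(\xi)$ dominates $(1-\lambda)P$ on $\{|y|\le\log n\}$. Its distance to $P$ is thus at most $\lambda+P(|y|>\log n)\le\varepsilon/2$.

For $j\ge2m$ and $|y|\le\log n$, its coefficients are
$$c_j(y)=b_j(y)+\sum_l\pi_l(y)\frac{(ts_l)^j}{\sqrt{j!}},\qquad b_j(y)=(1-\lambda)\int h_j\psi K_y.$$
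They vanish for other $y$. The second term is at most $C\lambda t^j/\sqrt{j!}$ in absolute value. By Bessel's inequality,
$$\sum_{j\ge1}b_j(y)^2\le\|\psi K_y/\varphi-1\|_\varphi^2\le C(\gamma\log n+\lambda t^{2m-2})^2\le C\lambda^2t^{4m}.$$
Summing over $j\ge2m$ gives (A.11). ∎

*Proof of Theorem 3.2.* Take $m=2$ under EL and $m=m_*$ under SG. Since $r<r_0$ and $g_2>f_1$, in both cases $r=\max(f_{m-1},g_m)<\kappa$. Fix $r<r''<\min(r',\kappa)$, and set
$$\gamma=n^{-r''},\qquad t=\gamma\log^2n/\lambda,\qquad d=\lfloor\gamma^{-1/\alpha}\rfloor.$$
Then $t\to\infty$, and
$$\lambda t^{2m-2}\le Ln^{-(2m-2)(r''-f_{m-1})},\qquad n\lambda^2(t^4/d)^m\le Ln^{-m(4+1/\alpha)(r''-g_m)}.\tag{A.13}$$
Both bounds decay polynomially, so Lemma A.7 applies.

*The models.* Let $(\phi_j)$ be an orthonormal basis of $L^2[0,1]$ whose first $p$ elements span $\mathcal M_p$, for all $p\in\mathcal P$. In every model, $X=\sum_jj^{-1}\xi_j\phi_j$, $\eta_0=0$, and $z$ is uniform and independent of everything else. Under $P_0$, the response and the scores $\xi_j$ are independent standard normal variables.

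For $v\in\{\pm d^{-1/2}\}^d$, put $\xi_v=\sum_{j\le d}v_j\xi_j$. Define $P_v$ and $Q_v$ by giving $(\xi_v,y)$ the two laws of Lemma A.7. The scores orthogonal to $v$ remain standard normal and independent of this pair. The slope of $P_v$ is
$$\beta_v=\gamma\sum_{j\le d}j\,v_j\phi_j,\qquad\gamma/2\le\|\beta_v\|_\Gamma\le\gamma.$$

If $p\ge d$, then $\beta_v\in\mathcal M_p$. If $p<d$, then $\|\beta_v\|_\Gamma\le p^{-\alpha}$. Hence C3 holds. Condition SG holds because $\psi\le2\varphi$, and EL holds when $m=2$. Conditions C1 and C2 are immediate.

*Correlations.* Let $\mathcal L_v=dQ_v/dP_0$. The orthogonality of Hermite polynomials gives
$$\rho(v,v'):=\mathbb E_0(\mathcal L_v-1)(\mathcal L_{v'}-1)=\sum_{j\ge2m}\|c_j\|_\varphi^2\,(v^\top v')^j.$$
Let $v,v'$ be independent, with the uniform law $\pi$. Then $v^\top v'$ is sub-Gaussian with variance parameter $1/d$. By (A.11) and Cauchy–Schwarz, the $L^s(\pi\otimes\pi)$ norm of $\rho$ satisfies
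$$\|\rho\|_s\le C\lambda^2(st^4/d)^m\exp(st^4/d).$$
Take $s=\lceil n^{2\delta}\rceil$. By (A.13), $n\lambda^2(st^4/d)^m\to0$ if $\delta$ is small enough. Since $n\lambda^2\to\infty$, also $st^4/d\to0$. Therefore
$$n\|\rho\|_s\to0.\tag{A.14}$$

*Proof of b).* The density of $\overline Q$ with respect to $P_0^n$ is the average over $v$ of $\prod_i\{1+(\mathcal L_v-1)(y_i,X_i,z_i)\}$. Expanding the product gives its Hoeffding decomposition. The components of orders $1,\dots,s$ have total squared norm
$$\sum_{l=1}^s\binom nl\mathbb E\rho^l\le\exp(n\|\rho\|_s)-1\to0.$$
Statistics of order at most $s$ are orthogonal to the higher components. So b) follows from Cauchy–Schwarz.

*Proof of a).* For a query $f$, let $B$ be the set of $v$ such that
$$\mathbb E_{Q_v}f-\mathbb E_0f>\tfrac12(\operatorname{Var}_0f/n)^{1/2}.$$
This set is empty if the variance is zero. Otherwise, the Cauchy–Schwarz and Hölder inequalities give
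$$\frac{\pi(B)}{2\sqrt n}\le\Big(\iint_{B\times B}\rho\,d\pi\,d\pi\Big)^{1/2}\le\pi(B)^{1-1/s}\|\rho\|_s^{1/2}.$$
By (A.14), $\pi(B)\le\exp(-s)$ for large $n$. The same holds for deviations of the opposite sign.

Outside these two sets, put $q=\mathbb E_{Q_v}f$ and $a=|q-\mathbb E_0f|$. Then $a^2\le\{q(1-q)+a\}/(4n)$, so $\mathbb E_0f$ is an admissible answer.

Let the oracle return $\mathbb E_0f$ whenever this is admissible, and the exact value otherwise. Fix the random numbers of the algorithm. Except on a set of $v$ of measure at most $2\exp(n^\delta-s)=o(1)$, all answers equal the expectations under $P_0$. The output is then one fixed function $\widetilde\beta$.

Define $b\in\mathbb R^d$ by $b_j=\langle\widetilde\beta,\phi_j\rangle/(j\gamma)$. Under $P_v$,
$$\|\widetilde\beta-\beta_v\|_\Gamma\ge\gamma|b-v|/2.$$
If $|b-v|\le1/2$, then $b\ne0$ and $b^\top v\ge|b|/2$. By Hoeffding's inequality, this has $\pi$-probability at most $\exp(-d/8)$.

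The error thus exceeds $\gamma/4>n^{-r'}$ for a fraction $1-o(1)$ of the vectors $v$. Averaging over the random numbers of the algorithm gives a). ∎

### A.6 Proofs of Propositions 3.1 and 3.2

*Proof of Proposition 3.1.* For the upper bound, use (5) with $\mathcal C=\bigcup_{p\le\sqrt n}\mathcal M_p$. The extrema are attained, since the expressions involved take finitely many values. Apply Lemma A.1 with $b_*=\beta_p$ and $p\asymp n^{1/(2\alpha+1)}$.

The lower bound is standard. Use the models $P_v$ above with $\psi=\varphi$. First take $d=\lceil n^{1/(2\alpha+1)}\rceil$ and $\gamma=cd^{-\alpha}$. The Kullback–Leibler divergence of $P_v^n$ from $P_0^n$ is at most $n\gamma^2\le c^2d$. For small $c$, the Varshamov–Gilbert bound and Fano's inequality give the rate $n^{-\alpha/(2\alpha+1)}$.

Next take $d=1$ and $\gamma=c\varepsilon$. The two models are within total variation distance $\varepsilon/2$. With high probability, the adversary can turn a sample from one into a sample from the other. This gives the rate $\varepsilon$. ∎

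*Proof of Proposition 3.2.* Use the model $P_0$. Let $\rho_0$ and $\rho_1$ be the losses of the scale and regression steps, both with maximum one. Let $c_1$ be the tuning constant of $\rho_1$.

Let $b_1$ be a constant function with $\|b_1\|_\Gamma=1$. Put $\gamma=c\sqrt\varepsilon$, $y_*=4c_1$ and $X_*=(y_*/\gamma)\Gamma b_1$. With $k=\lfloor n\varepsilon/2\rfloor$, replace the last $2k$ observations by $k$ copies of each of $(y_*,X_*,1/2)$ and $(-y_*,-X_*,1/2)$.

For basis sizes $p_1,p_2$, the functions $\rho_j((y-\langle X,b\rangle-\eta(z))/\sigma)$ form a bounded VC-subgraph class of index $O(p_1+p_2)$. Their averages over the regular observations are therefore within $o_{\mathbb P}(\varepsilon)$ of their expectations $M_j(b,\eta,\sigma)$. By bounded differences and a union bound, this holds uniformly over the allowed sizes.

The normal density is symmetric and unimodal, so $M_j(b,\eta,\sigma)\ge M_j(0,0,\sigma)$. Also, $M_0(0,0,\sigma)$ is strictly decreasing in $\sigma$. It follows that the $S$-scale satisfies $\widehat\sigma\to1$ in probability.

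Suppose that $1/2\le\widehat\sigma\le2$ and $\|b\|_\Gamma<\gamma/2$. Then $|y_*-\langle X_*,b\rangle|>2c_1$. Whatever the value of $\eta(1/2)$, one of the two groups of outliers has loss one. The average loss is then at least
$$(1-2k/n)M_1(0,0,\widehat\sigma)+k/n-o_{\mathbb P}(\varepsilon).$$
The pair $(\gamma b_1,0)$ fits both groups exactly. By a second-order expansion, its average loss is at most
$$(1-2k/n)M_1(0,0,\widehat\sigma)+C\gamma^2+o_{\mathbb P}(\varepsilon).$$
For small $c$ the second value is the smaller one. Hence $\|\widehat\beta_{MM}\|_\Gamma\ge\gamma/2$ with probability tending to one. ∎
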